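# Universality of Iterated Composition in Non-Decomposable Belief Function Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A positive probability distribution that factorizes over a family of sets of variables is determined by its marginals for these sets, and iterative proportional fitting recovers it from them. With the composition operator of Jiroušek and Shenoy, both statements make sense in the Dempster-Shafer (D-S) theory of belief functions. We show that, when all finite state spaces are admitted, each of them holds there only for decomposable families. For every other family, the failure is universal. The set of belief functions that have prescribed marginals, and are Dempster combinations of ordinary belief functions for the given sets, can be homeomorphic to any compact real algebraic set. For any order of fitting fixed in advance, the procedure started from the vacuous belief function can reproduce exactly any bounded orbit of any quadratic map. No negative mass or division by zero occurs, and the prescribed marginals have a factorizing extension whenever the map has a fixed point. It follows that no entropy has every factorizing belief function as the unique maximizer for its marginals, and that no divergence is decreased by every nontrivial fitting step. The state spaces in our constructions are large, and they depend on the set or map to be represented.

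## 1. Introduction

A basic task in any uncertainty calculus is to build a multidimensional model from low-dimensional marginals. In probability theory, two classical theorems deal with it. The first, going back to Birch [3], says that a positive distribution that is a product of factors for sets $s_1,\dots,s_N$ of variables is determined by its marginals for these sets. It is the distribution of maximum entropy with these marginals. The second, in the form due to Csiszár [4], says that the iterative proportional fitting procedure (IPFP) [6] converges to this distribution. Neither theorem restricts the way in which the sets overlap.

One step of IPFP is one application of the composition operator [7]. Jiroušek and Shenoy [10] defined this operator for valuation-based systems [17], and so obtained a composition operator for the Dempster-Shafer (D-S) theory that is tied to Dempster's rule. They developed it for decomposable models, where one pass through the marginals suffices. It is natural to ask whether, as in probability theory, repeating the operator handles the remaining models.

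Jiroušek and Kratochvíl [8] studied IPFP for belief functions with this operator and with the older operator of [12]. They obtained a convergence result for the older operator, and left the behavior of the procedure based on Dempster's rule open. Later work treats the algebra of the operator [13], and conditions under which the two operators agree [9]. A known difficulty, shown by an example of Studený [2], is that composition can produce negative masses. One might hope that the probabilistic theory carries over as long as this does not happen.

The goal of this paper is to show that it does not, and to describe how far it fails. Suppose the family of sets is not decomposable; the three pairs of three variables are the smallest example. We prove that, for suitable state spaces and marginals, IPFP computes the iterates of any given quadratic map along a bounded orbit. If the fixed points of the map form a bounded set, they correspond exactly to the factorizing belief functions with these marginals. Every iterate is an ordinary belief function with positive commonalities. So there can be two factorizing solutions, or a circle of them, and the procedure can oscillate forever even when the solution is unique.

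This also bears on the search for information measures that fit Dempster's rule (see, e.g., [11]). The two probabilistic theorems rest on Shannon entropy and Kullback-Leibler divergence. We show that no functions can play these two roles in the D-S theory.

Results that realize arbitrary algebraic sets as solution sets are known in other areas, for example for point configurations [14] and Nash equilibria [5]. We borrow this form of statement. The reduction of a non-decomposable family to a chordless cycle or an uncovered clique comes from database theory [1]. The simulation of polynomial maps by belief functions is, to our knowledge, new.

The paper is organized as follows. Section 2 recalls belief functions and their composition. Section 3 describes the fitting problem and states the main theorem. In Section 4, we show that every non-decomposable family can encode a system of two interacting random sets, and in Section 5, we make such a system compute a quadratic map. Section 6 derives the consequences, and Section 7 concludes with some open issues.

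## 2. Belief Functions and Composition

The material in this section is standard [15, 16, 10].

**Basic Probability Assignments.** Each variable $X$ has a finite state space $\Omega_X$, and $\Omega_s$ is the product of the state spaces of the variables in $s$. A *basic probability assignment* (BPA) $\mu$ for $s$ is a probability distribution on the non-empty subsets of $\Omega_s$. Subsets of positive mass are called *focal*. The *commonality* of $\mathbf a\subseteq\Omega_s$ is
$$Q_\mu(\mathbf a)=\sum_{\mathbf c\supseteq\mathbf a}\mu(\mathbf c).$$
We say $\mu$ is *vacuous* if $\mu(\Omega_s)=1$, and *non-dogmatic* if $\mu(\Omega_s)>0$. All commonalities of a non-dogmatic BPA are positive.

**Marginalization and Combination.** The marginal $\mu^{\downarrow t}$ is the distribution of the projection to $\Omega_t$ of a random focal set of $\mu$. The *vacuous extension* of a BPA to more variables replaces its focal sets by cylinders. Dempster's combination $\rho\oplus\sigma$ is obtained by drawing independent focal sets, intersecting their cylinders, and conditioning on the intersection being non-empty. Up to a constant factor, it multiplies commonalities. If $\rho$ is for $r$, $\sigma$ is for $s$, and $r\subseteq t\subseteq r\cup s$, then
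$$(\rho\oplus\sigma)^{\downarrow t}=\rho\oplus\sigma^{\downarrow s\cap t}. \tag{1}$$

**Composition.** Suppose $\rho$ and $\sigma$ are non-dogmatic BPAs for $r$ and $s$. Their composition $\rho\triangleright\sigma=\rho\oplus\sigma\ominus\sigma^{\downarrow r\cap s}$ is the normalized valuation with
$$Q_{\rho\triangleright\sigma}(\mathbf a)\ \propto\ \frac{Q_\rho(\mathbf a^{\downarrow r})\,Q_\sigma(\mathbf a^{\downarrow s})}{Q_{\sigma^{\downarrow r\cap s}}(\mathbf a^{\downarrow r\cap s})},\qquad \emptyset\ne\mathbf a\subseteq\Omega_{r\cup s}. \tag{2}$$
In general it can have negative masses. The following observation is how we recognize that it does not.

**Proposition 1.** *Suppose $\pi$ is a non-dogmatic BPA for a superset of $s$, and $\alpha,\alpha'$ are non-dogmatic BPAs for $s$. If $(\alpha'\oplus\pi)^{\downarrow s}=\mu$, then $\mu\triangleright(\alpha\oplus\pi)=\alpha'\oplus\pi$.*

*Proof:* By (1), $\mu=\alpha'\oplus\pi^{\downarrow s}$ and $(\alpha\oplus\pi)^{\downarrow s}=\alpha\oplus\pi^{\downarrow s}$. Substitute these in (2) and cancel. □

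## 3. Fitting Marginals

**Structures and Solutions.** A *structure* $\mathcal S$ is a finite family of finite sets of variables. A BPA for $\bigcup\mathcal S$ *factorizes* if it equals $\bigoplus_{s\in\mathcal S}\alpha_s$, where each $\alpha_s$ is a BPA for $s$. Suppose a BPA $\mu_s$, called a *target*, is given for each $s\in\mathcal S$. A *solution* is a factorizing BPA $\tau$ with $\tau^{\downarrow s}=\mu_s$ for all $s\in\mathcal S$.

**The Fitting Procedure.** A *schedule* is an infinite sequence $s(1),s(2),\dots$ of members of $\mathcal S$ in which each member occurs infinitely often. IPFP starts from the vacuous BPA $\tau^{(0)}$ for $\bigcup\mathcal S$ and computes
$$\tau^{(i)}=\mu_{s(i)}\triangleright\tau^{(i-1)}.$$

**Decomposable Structures.** An ordering $s_1,\dots,s_N$ of $\mathcal S$ has the *running intersection property* (RIP) if, for each $j>1$, the set $s_j\cap(s_1\cup\dots\cup s_{j-1})$ is contained in some $s_k$ with $k<j$. We say $\mathcal S$ is *decomposable* if it has such an ordering. The *graph* of $\mathcal S$ joins two variables if they belong to a common member. The following result is from [1].

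**Proposition 2.** *A structure is decomposable if and only if its graph has no chordless cycle of length at least four, and every clique of the graph is contained in a member of the structure.*

The decomposable case is well understood [17, 10]. We include the argument for completeness.

**Proposition 3.** *Suppose $s_1,\dots,s_N$ has RIP, and $\tau$ is a non-dogmatic factorizing BPA. Then, composing from left to right,*
$$\tau=\tau^{\downarrow s_1}\triangleright\dots\triangleright\tau^{\downarrow s_N}.$$
*If the targets are these marginals and the schedule starts with $s_1,\dots,s_N$, then $\tau^{(i)}=\tau$ for $i\ge N$.*

*Proof:* Let $u=s_1\cup\dots\cup s_{N-1}$ and $t=u\cap s_N$. Write $\tau=\pi\oplus\alpha$, where $\alpha$ is the factor for $s_N$ and $\pi$ is the combination of the others. By (1),
$$\tau^{\downarrow u}=\pi\oplus\alpha^{\downarrow t},\qquad \tau^{\downarrow s_N}=\pi^{\downarrow t}\oplus\alpha,\qquad \tau^{\downarrow t}=\pi^{\downarrow t}\oplus\alpha^{\downarrow t}.$$
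Hence $\tau=\tau^{\downarrow u}\triangleright\tau^{\downarrow s_N}$. By RIP, $\tau^{\downarrow u}$ factorizes over $s_1,\dots,s_{N-1}$, and the formula follows by induction. Equation (2) then shows that, for $i\le N$, $\tau^{(i)}$ is the vacuous extension of $\tau^{\downarrow s_1\cup\dots\cup s_i}$. Later steps change nothing. □

Our main theorem concerns all other structures. A *quadratic map* is a map $F:\mathbb R^d\to\mathbb R^d$ whose components are polynomials of degree at most two.

**Theorem 1.** *Suppose $\mathcal S$ is not decomposable, and a schedule is given. Suppose $F$ is a quadratic map, $\Xi\subset\mathbb R^d$ is compact, and $\xi^0\in\Xi$. Then there exist finite state spaces, non-dogmatic targets, and non-dogmatic factorizing BPAs $\tau_\xi$, $\xi\in\Xi$, for which the following statements hold.*

1. Coordinates: *The masses of $\tau_\xi$ are rational functions of $\xi$ with no poles on $\Xi$. There are sets $\mathbf c_1,\dots,\mathbf c_d$ and constants $C,C'>0$ such that $Q_{\tau_\xi}(\mathbf c_k)=C+C'\xi_k$.*
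2. Solutions: *If $\xi\in\Xi$ and $F(\xi)=\xi$, then $\tau_\xi$ is a solution. If $\Xi$ contains all fixed points of $F$, there are no other solutions.*
3. Dynamics: *If the orbit $\xi^0,F(\xi^0),F^2(\xi^0),\dots$ stays in $\Xi$, then every iterate of IPFP is a non-dogmatic factorizing BPA, and $\tau_{\xi^0},\tau_{F(\xi^0)},\tau_{F^2(\xi^0)},\dots$ is a subsequence of the iterates.*

*If $\xi^0$ and the coefficients of $F$ are rational, the targets can be chosen with rational masses.*

The proof occupies the next two sections.

## 4. Networks of Rules

In this section, we define a simple fitting problem for two random sets, and embed it in an arbitrary non-decomposable structure.

**Laws.** Let $E$ and $E'$ be disjoint finite sets, called the *left* and the *right* side. A *law* $a$ on the left is a real function on the subsets of $E$, including $\emptyset$, whose values add to one. It is *proper* if it is non-negative. We write $Q_a(T)=\sum_{A\supseteq T}a(A)$. By Möbius inversion, every function $Q$ with $Q(\emptyset)=1$ arises from exactly one law. Laws on the right are denoted by $b$. Probabilities of events are extended linearly to all laws.

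**Rules.** A *rule reading the right side* is a triple $(T,G,U)$, where $T\subseteq E$, $G\subseteq E'$, and $U$ is a family of subsets of $G$ that is closed upwards within $G$. Given $B\subseteq E'$, the rule sends two *messages*:

- to the left, it sends $T$ if $B\cap G\in U$, and $\emptyset$ otherwise;
- to the right, it always sends $G$.

Rules reading the left side are defined symmetrically. If $U=2^G$, the rule is *constant* and is written $(T,G)$. The rule $(E,E')$ is called *trivial*.

**Networks.** A *network* consists of finitely many rules with non-negative weights, and two proper laws $\bar a$ and $\bar b$. We require that the weight of the trivial rule, $\bar a(E)$, and $\bar b(E')$ be positive. Let $W$ be the total weight.

For a right law $b$, let $m_b(T)$ be the weighted sum, over all rules, of the probability that the left message equals $T$. Put $D_b(T)=\sum_{T'\supseteq T}m_b(T')$. Define $m'_a$ and $D'_a$ symmetrically. The *responses* $L(b)$ and $R(a)$ are the laws given by
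$$Q_{L(b)}(T)=\frac{W\,Q_{\bar a}(T)}{D_b(T)},\qquad Q_{R(a)}(T)=\frac{W\,Q_{\bar b}(T)}{D'_a(T)}. \tag{3}$$
They are defined whenever the denominators are non-zero, and in particular for proper laws.

**Theorem 2.** *Suppose $\mathcal S$ is not decomposable, and a schedule and a network are given. Then there exist state spaces, non-dogmatic targets, and non-dogmatic factorizing BPAs $\tau[a,b]$, defined for proper laws with $a(E)>0$ and $b(E')>0$, for which the following statements hold.*

1. *The masses of $\tau[a,b]$ are bilinear in $(a,b)$. There are a constant $C_0>0$ and sets $\mathbf c_T$, $T\subseteq E'$, with $Q_{\tau[a,b]}(\mathbf c_T)=C_0\,a(E)\,Q_b(T)$.*
2. *The solutions are exactly the BPAs $\tau[a,b]$ with $a=L(b)$ and $b=R(a)$.*
3. *Let $b_0=\bar b$, $a_i=L(b_{i-1})$, and $b_i=R(a_i)$. If all these laws are proper, then every iterate of IPFP is a non-dogmatic factorizing BPA, and $\tau[a_i,b_{i-1}]$, $i=1,2,\dots$, is a subsequence of the iterates.*

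*Proof:*

*Pieces.* By Proposition 2, one of the following cases occurs.

(i) The graph has a chordless cycle $Y,V_0,V_1,\dots,V_k$ of length at least four. Write $X=V_0$ and $Z=V_k$. The *left piece* is $\{X,Y\}$, the *right piece* is $\{Y,Z\}$, and the *links* are the sets $\{V_{j-1},V_j\}$.

(ii) Some clique is contained in no member of $\mathcal S$. Let $c$ be a minimal such clique, so that $|c|\ge3$. Choose distinct $X,Z\in c$. Make the other variables of $c$ binary, and let $Y$ denote their sum modulo 2. The left piece is $c\setminus\{Z\}$, the right piece is $c\setminus\{X\}$, and the only link is $\{X,Z\}$. Put $k=1$. A constraint on $Y$ is understood as a constraint on the binary variables.

Links also count as pieces. In both cases, every piece is contained in a member of $\mathcal S$, and no member contains two pieces.

We say a step of the schedule *fits* the piece contained in its set, if there is one. A step that fits the left or the right piece is *active* if all other pieces have been fitted earlier. The roles of $X$ and $Z$ are symmetric so far, and we name them so that the first active step fits the left piece.

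*Standard BPAs.* Let $Y$ take the values 0 and 1, and let
$$\Omega_X=2^E\cup\{*\},\qquad \Omega_Z=2^{E'}\cup\{*\}.$$
In case (i), each of $V_1,\dots,V_k$ has state space $\Omega_Z$. All variables outside the pieces are binary and will be unconstrained.

The *code* of $A\subseteq E$ is the set
$$(\Omega_X\times\{0\})\cup(2^A\times\{1\})$$
of states of $(X,Y)$. Its *marked code* contains $(*,1)$ in addition. The marked code of $E$ is the whole state space. Codes on the right are defined in the same way.

A relation on the link containing $X$ is *admissible* if it contains $(\emptyset,\emptyset)$ and all pairs that have a coordinate $*$. A relation on any other link is admissible if it contains the diagonal. Codes (marked or not) are closed under intersection, and so are admissible relations. A BPA is *standard* if it is a combination of one factor for each piece, with focal sets that are codes on the left and right pieces and admissible relations on the links.

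Choose one focal set of each factor of a standard BPA and intersect their cylinders. The part with $Y=0$ is constrained only by the link relations. It projects onto each of them, because each has full projections to its two variables. The part with $Y=1$ contains the state in which $X$, $Z$, and all $V_j$ equal $\emptyset$. Thus there is no conflict, and the following statements hold.

(a) The marginal for a link is the factor for that link.

(b) The marginal for $s\in\mathcal S$ is the vacuous extension of the marginal for the piece contained in $s$. It is vacuous if there is no such piece.

To see (b) in case (i), note that $s$ meets the cycle in a piece or in at most one variable. In case (ii), if $s$ misses one of the binary variables of $c$, that variable can be chosen to make $Y=0$, so only the link constrains $s$. Otherwise, $s\cap c$ is the left piece, the right piece, or the set of these binary variables.

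*Factors and targets.* Represent a rule $(T,G,U)$ by the admissible relation that consists of all pairs with a coordinate $*$, together with
$$\{(x,z)\in2^E\times 2^G \mid x=\emptyset,\text{ or } x\subseteq T\text{ and }z\in U\}. \tag{4}$$
Rules reading the left side are represented symmetrically. The trivial rule gives the full relation. Under (4), the neighbors of $2^B$ are exactly the subsets of the left message, and the neighbors of $2^A$ are exactly the subsets of the right message.

Choose $\delta\in(0,1)$ so small that the normalized weights can be written as
$$(1-\delta)^k\gamma+\bigl(1-(1-\delta)^k\bigr)\cdot(\text{unit mass on the trivial rule}),$$
where $\gamma$ is a probability distribution on rules that gives the trivial rule positive mass. The factor for the link containing $X$ is the distribution of the relation of a rule drawn from $\gamma$. Every other link has mass $1-\delta$ on the diagonal and $\delta$ on the full relation.

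Let $[a]$ be the distribution of the code of a set with law $a$, marked independently with probability $\delta$, and define $[b]$ likewise. Let $\tau[a,b]$ be the combination of $[a]$, $[b]$, and the link factors. The targets for the pieces are $[\bar a]$, $[\bar b]$, and the link factors. They determine the targets $\mu_s$ as in (b).

For Statement 1, let $\mathbf c_T$ be the cylinder over the marked code of $T$. Its projections to all other pieces are full, and there is no conflict, so the formula follows.

*The left marginal.* Consider a standard BPA with the link factors just defined. Suppose its left and right factors select codes of $A$ and $B$. The projection to the left piece is then a code of $A\cap M$, marked exactly when the left code is marked. Here $M=E$ if the right code is marked, or if one of the $k-1$ other links selects the full relation. Otherwise $M$ is the left message of the selected rule.

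The set $M$ is independent of the left code. If the right factor is $[b]$, then $M$ has law $m_b/W$, by the choice of $\gamma$. Since $P(A\cap M\supseteq T)=P(A\supseteq T)P(M\supseteq T)$, we obtain:

(c) The left marginal of $\tau[a,b]$ is $[\bar a]$ if and only if $a=L(b)$. Symmetrically, its right marginal is $[\bar b]$ if and only if $b=R(a)$.

*Solutions.* By (a)–(c), the BPAs listed in Statement 2 are solutions. Conversely, suppose $\tau=\bigoplus\alpha_s$ is a solution. Since $\mu_s$ is non-dogmatic, so is $\alpha_s$. By selecting the full set in all other factors, we see that every focal set of $\alpha_s$ is focal for $\mu_s$. After combining the factors that belong to the same piece, we find that $\tau$ is standard. By (a), its link factors are the prescribed ones. Its left marginal is $[\bar a]$, so for all $T\subseteq E$,
$$P(A\supseteq T)\,P(M\supseteq T)=Q_{\bar a}(T)>0,\qquad P(A\supseteq T,\text{ marked})\,P(M\supseteq T)=\delta\, Q_{\bar a}(T).$$
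Hence the mark is independent of $A$ and has probability $\delta$. The same holds on the right. Thus $\tau=\tau[a,b]$ for some $a$ and $b$, and (c) applies.

*Iterates.* The vacuous BPA is standard. We follow the steps using Proposition 1. A step that fits no piece changes nothing. A step that fits a link installs the prescribed factor for that link.

At a non-active step that fits the left or the right piece, either the opposite factor or some link factor is still vacuous. The marginal for the piece is then its own factor, and the step installs $[\bar a]$ or $[\bar b]$. Therefore the first active step finds $[\bar b]$ on the right and, by (c), installs $[a_1]$ on the left. From then on, the steps that fit these two pieces install $[b_1],[a_2],[b_2],\dots$ in turn, and fitting the same side twice in a row changes nothing. This proves Statement 3. □

## 5. Simulating Quadratic Maps

By (3), a relative change $v$ in a denominator causes the relative change
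$$\varphi(v)=\frac1{1+v}-1$$
in the response. We use three elementary identities:
$$\varphi(\varphi(v))=v,\qquad \frac{\varphi(u)+\varphi(-u)}2=\varphi(-u^2),\qquad \varphi(\theta\varphi(v))=\frac{\theta v}{1+(1-\theta)v}. \tag{5}$$
By the first, two successive responses can transmit a number. By the second, which is the formula for the harmonic mean of $1+u$ and $1-u$, they can square it.

We also need amplification, and this is where belief functions differ from probabilities. Changing $Q_b(H)$ for a single set $H$ changes $2^{|H|}$ masses with alternating signs. A rule that tests the size of $B\cap H$ collects a large part of this change. The third identity allows us to cancel the side effects of such amplification exactly.

**Theorem 3.** *Suppose $F$ is a quadratic map, $\Xi$ is compact, and $\xi^0\in\Xi$. Then there exist a network, constants $\kappa,\lambda>0$, and laws $a(\xi)$ and $b(\xi)=R(a(\xi))$ that are rational functions of $\xi$, for which the following statements hold.*

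1. *For $\xi\in\Xi$, the laws $a(\xi)$, $b(\xi)$, and $a(F(\xi))$ are defined and proper, and each gives mass $\kappa$ to its whole side. Moreover, $L(b(\xi))=a(F(\xi))$.*
2. *For each $k\le d$, there is a set $H\subseteq E'$ with $Q_{b(\xi)}(H)=2\kappa(1+\lambda^2\xi_k)$.*
3. *The law $L(\bar b)$ is proper, and $R(L(\bar b))=b(\xi^0)$.*
4. *If proper laws satisfy $a=L(b)$ and $b=R(a)$, then $a=a(\xi)$ and $b=b(\xi)$ for a fixed point $\xi$ of $F$.*

*Proof:* Write
$$F(\xi)=p+\sum_{j=1}^J f_j(\xi)\,e_j,$$
where $p,e_j\in\mathbb R^d$, and each $f_j$ is either a linear form $\ell_j$ or the negative square $-\ell_j^2$ of a linear form. We include all coordinate functions among the $f_j$, allowing $e_j=0$.

We first choose a large multiple $n$ of 10, and then an integer $\Lambda$ that is large in terms of $n$. Put
$$q=2^{-n/10},\qquad h=q^2,\qquad \lambda=q^6.$$
The notation $O^*(q^r)$ denotes a bound $Cn^Cq^r$, valid for large $\Lambda$, where $C$ depends only on $F$ and $\Xi$. Constants in $O(1/\Lambda)$ may depend on $n$.

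*Step 1: Blocks and reference laws.* Each side is a disjoint union of *blocks*.

- The left side has a *start block* $G_0$, and blocks $G_{j1},\dots,G_{j4}$ for each $j$. All have size 8.
- For each $j$, the right side has a *main block* $H_j$ of size $n$, and *auxiliary blocks* $H_{jl}$, $1\le l<n$, of size 8.

An *inner set* is a non-empty proper subset of a block. For a non-empty subset $T$ of a block $G$, put $\operatorname{sgn}T=(-1)^{|G\setminus T|}$.

Let $1/\kappa$ be six times the number of blocks, so that $1/\kappa=O(n)$. The *reference laws* $a^\circ$ and $b^\circ$ give mass $\kappa$ to the whole side, $\kappa$ to each block $G$, and $\kappa2^{-|G|}$ to each inner set of $G$. The remaining mass, which is at least $1/2$, goes to $\emptyset$. Every block has reference commonality $2\kappa$. We describe laws by their *deviations*
$$x_T=\frac{Q_a(T)}{Q_{a^\circ}(T)}-1,\qquad y_T=\frac{Q_b(T)}{Q_{b^\circ}(T)}-1.$$

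*Step 2: The laws $\bar a$ and $\bar b$.* Define *nominal masses* of non-empty sets as follows.

| Set $T$ | $m^\circ(T)$ |
|---|---|
| $E$ or $E'$ | $h/2$ |
| left block | $1-h/2$ |
| right block | $h/2$ |
| inner set | $\Lambda$ |
| any other set | $0$ |

Put $D^\circ(T)=\sum_{T'\supseteq T}m^\circ(T')$. This equals 1 for left blocks and $h$ for right blocks, and it is at least $\Lambda$ for inner sets. Let $W$ be twice the sum of all nominal masses on both sides. For $T\ne\emptyset$, put
$$Q_{\bar a}(T)=Q_{a^\circ}(T)D^\circ(T)/W,\qquad Q_{\bar b}(T)=Q_{b^\circ}(T)D^\circ(T)/W.$$
Each of these is the law of the intersection of two independent random sets. So it is proper, and it gives positive mass to the whole side. By (3), the deviations of the responses are
$$x_T=\frac{D^\circ(T)}{D_b(T)}-1,\qquad y_T=\frac{D^\circ(T)}{D'_a(T)}-1. \tag{6}$$

*Step 3: Signals and wires.* Give the trivial rule weight $h/4$. In Steps 4–6, we choose the non-constant rules, and small *offsets* $o(T)$ for some left sets; all other offsets are zero. We then add constant rules $(T,\emptyset)$ and $(\emptyset,T)$ so that, for non-empty $T$,
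$$m_{b^\circ}(T)=m^\circ(T)+o(T),\qquad m'_{a^\circ}(T)=m^\circ(T).$$
Finally, we add the rule $(\emptyset,\emptyset)$ to make the total weight $W$. Step 7 checks that the added weights are non-negative.

The *signal* into $T$ of a rule $(T,G,U)$ with weight $w$ is
$$w\,\bigl[P_b(B\cap G\in U)-P_{b^\circ}(B\cap G\in U)\bigr].$$
Thus $m_b(T)$ equals $m^\circ(T)+o(T)$ plus the signals into $T$, and similarly on the other side.

For a block $G$, consider its subsets of size at least $|G|/2$, and its subsets of size greater than $|G|/2$. By Möbius inversion, the coefficient of $Q_b(G)$ in $P_b(B\cap G\in U)$ is $\sum_{T\in U}\operatorname{sgn}T$. For these two families, the sums have opposite signs and the same absolute value
$$C_G=\binom{|G|-1}{|G|/2}\ \ge\ \frac{2^{|G|}}{2|G|+2}.$$
For blocks of size 8, $C_G=35$.

A *wire from $G$ to $T$ with gain $g$* is a rule that reads $G$, sends $T$ to the other side, uses the family whose coefficient has the sign of $g$, and has weight $|g|/(2\kappa C_G)$. Its signal is $g$ times the deviation at $G$, plus a linear form in the deviations at the inner sets of $G$.

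We use two ways of changing message masses in a block $G$. Adding $v$ to the mass of $G$ adds $v$ to the denominator of every non-empty subset of $G$. Adding $v\operatorname{sgn}T$ to the mass of every non-empty $T\subseteq G$ adds $v$ to the denominator of $G$ and changes no other denominator.

*Step 4: From left to right.* Assign a linear form $u_G$ to each left block. Let $u_{G_0}=0$. For $G_{j1},\dots,G_{j4}$, take
$$\lambda^2\ell_j,\ \ \lambda^2\ell_j,\ \ \tfrac14\lambda^2\ell_j,\ \ \tfrac14\lambda^2\ell_j\qquad\text{if } f_j=\ell_j,$$
$$\lambda\ell_j,\ \ -\lambda\ell_j,\ \ \tfrac12\lambda\ell_j,\ \ -\tfrac12\lambda\ell_j\qquad\text{if } f_j=-\ell_j^2.$$
Let $a(\xi)$ have the deviations $x_G=\varphi(u_G(\xi))$ at blocks, and zero at all other sets. Put $v_j=\lambda^2f_j(\xi)$. By (5),
$$\tfrac12(x_{G_{j1}}+x_{G_{j2}})=\varphi(v_j),\qquad \tfrac12(x_{G_{j3}}+x_{G_{j4}})=\varphi(v_j/4).$$

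For an inner set $T$ of a main block with $|T|=l$, put $\varepsilon_l=h/D^\circ(T)$. This depends only on $l$, and it is $O(1/\Lambda)$. Put $\theta_l=4\varepsilon_l-3$. Introduce the following wires:

- from each of $G_{j1},G_{j2}$ to $H_j$, with gain $h/2$;
- from each of $G_{j3},G_{j4}$ to each non-empty $T\subseteq H_{jl}$, with gain $\frac12h\theta_l\operatorname{sgn}T$.

Their weights are $O^*(q^2)$. By (5) and (6), the law $b(\xi)=R(a(\xi))$ has
$$y_{H_j}=v_j,\qquad y_{H_{jl}}=\varphi\bigl(\theta_l\varphi(v_j/4)\bigr)=\frac{\theta_l}4\cdot\frac{v_j}{1+(1-\varepsilon_l)v_j}. \tag{7}$$
For inner sets $T\subset H_j$ of size $l$, it has
$$y_T=\varphi\bigl(\varepsilon_l\varphi(v_j)\bigr)=\frac{4\varepsilon_l}{\theta_l}\,y_{H_{jl}}. \tag{8}$$
All its other deviations are zero. Statement 2 follows from (7).

*Step 5: From right to left.* For any right law $b$, put
$$z(b)=p+\lambda^{-2}\sum_j y_{H_j}e_j.$$
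By (7), $z(b(\xi))=F(\xi)$.

For each left block $G\ne G_0$ and each non-empty $T\subseteq G$, set $o(T)=u_G(p)\operatorname{sgn}T$. For each $j$, introduce a wire from $H_j$ to $T$ with gain $\lambda^{-2}u_G(e_j)\operatorname{sgn}T$. The offsets are $O^*(q^6)$. The gains are $O^*(q^{-6})$ and $1/C_{H_j}=O^*(q^{10})$, so these wires have weights $O^*(q^4)$.

The signal of such a wire also contains a linear form in the deviations at inner sets of $H_j$. By (8), at $b(\xi)$ this form equals $\sum_l g_l\,y_{H_{jl}}$, with constants $g_l=O(1/\Lambda)$. We cancel it by *correcting wires* from $H_{jl}$ to $T$ with gains $-g_l$. At $b(\xi)$ these contribute nothing else, because the inner sets of auxiliary blocks have zero deviations.

Finally, add the *start rule* $(G_0,E',\{E'\})$ with weight $h/4$. Its signal is $\kappa h\,y_{E'}/4$.

For every right law $b$, and every non-empty subset $T$ of a left block $G$, we now have
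$$m_b(T)=m^\circ(T)+u_G(z(b))\operatorname{sgn}T+\operatorname{err}_T(b). \tag{9}$$
The term $\operatorname{err}_T$ is the sum of two linear forms:

- a form in $y_{E'}$ and the deviations at inner sets of main blocks, with coefficients independent of $\Lambda$;
- a form in the deviations at subsets of auxiliary blocks, with coefficients $O(1/\Lambda)$.

By construction, $\operatorname{err}_T(b(\xi))=0$. Hence (6) and (9) give $L(b(\xi))=a(F(\xi))$.

*Step 6: The start.* The law $a_1=L(\bar b)$ is now determined. At a proper law, the absolute value of a signal is at most the weight of its rule. Also, $y_{E'}=-1+O(1/\Lambda)$ at $\bar b$. So the deviations of $a_1$ satisfy
$$\kappa h/5\le x_{G_0}\le h,\qquad x_G=O^*(q^4)\ \text{ for the other blocks}.$$
They are $O(1/\Lambda)$ at inner sets and zero elsewhere.

Suppose $T$ receives wires in Step 4. Let $\Delta_T$ be their total signal at $a(\xi^0)$ minus their total signal at $a_1$. Then $\Delta_T=O^*(q^6)$.

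At $a_1$, the probabilities of the two families in $G_0$ differ from their reference values by $\pm70\kappa x_{G_0}+O(1/\Lambda)$. These differences have opposite signs and absolute values at least $\kappa^2h$. We can therefore add a wire from $G_0$ to $T$, of weight $O^*(q^4)$, whose signal at $a_1$ is exactly $\Delta_T$. Its signal at every $a(\xi)$ is zero, so Steps 4 and 5 remain valid. After doing this for every such $T$, we have $R(a_1)=b(\xi^0)$.

*Step 7: The added weights are non-negative.* There are $O(n)$ wires. For each non-empty $T$, we compare the mass required in Step 3 with the mass supplied, at the reference laws, by the rules chosen so far. Recall that a wire also supplies its full weight to the block that it reads.

- An inner set requires about $\Lambda$, and receives an amount bounded independently of $\Lambda$.
- A left block requires nearly 1, and receives $O^*(q^2)$.
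- A right block requires $h/2$. The wires of Step 4 into it have total absolute gain at most $3h$, and each sends it with probability at most $3\kappa$. So they supply at most $9h/70$. All other wires into or from this block supply $O^*(q^4)$, which is less than $h/4$.
- The sets $E$ and $E'$ require $h/2$, and receive $h/4$ and $h/2$, respectively.

No other non-empty set receives anything. Every rule except $(\emptyset,\emptyset)$ always sends a non-empty message to one of the sides. The total weight of these rules is therefore at most the sum of the required masses, which is at most $W$. So the network exists.

*Step 8: The laws are proper.* Consider $a_1$, or one of $a(\xi)$, $b(\xi)$, $a(F(\xi))$ with $\xi\in\Xi$. Its deviations are $O(1/\Lambda)$ at inner sets, and they vanish at sets not contained in a block.

For large $n$, its deviation at each block $G$ is at most $2^{-|G|-2}$ in absolute value. For blocks of size 8 this is clear. For main blocks, the deviation is $O^*(q^{12})$, whereas $2^{-n}=q^{10}$.

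By Möbius inversion, the mass of each non-empty subset of $G$ differs from its reference value by at most $\kappa2^{-|G|}$. The mass of $\emptyset$ changes by at most $1/6$, and no other mass changes. This completes the proof of Statements 1 and 3.

*Step 9: There are no other proper solutions.* In this step, $n$ is fixed, and constants do not depend on $\Lambda$.

For proper laws, every denominator is at least $h/2$, the constant mass of the whole side. The differences $D'_a(T)-D^\circ(T)$ are affine in $a$, with bounded coefficients. So there is a convex compact neighborhood $\mathcal N$ of the proper left laws, independent of $\Lambda$, on which $D'_a(T)\ge h/4$ for all non-empty $T$. For large $\Lambda$, we also have $D'_a(T)\ge\Lambda/2$ on $\mathcal N$ for inner sets.

By (6), all deviations of $R(a)$ and their first derivatives are bounded on $\mathcal N$. At inner sets they are $O(1/\Lambda)$, together with their derivatives, and $y_{E'}=0$. By the description following (9), the vector $\operatorname{err}(R(a))$ therefore has size $O(1/\Lambda)$ and Lipschitz constant $O(1/\Lambda)$ on $\mathcal N$.

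Suppose $a=L(b)$ and $b=R(a)$ are proper, and put $\xi=z(b)$. By (9), for each left block,
$$1+u_G(\xi)=D_b(G)-\operatorname{err}_G(b)\ge h/4.$$
So $a(\xi)$ is defined, and (6) and (9) give
$$\|a-a(\xi)\|\le C\,\|\operatorname{err}(b)\|=O(1/\Lambda).$$
In particular, $a(\xi)\in\mathcal N$. The equations $\operatorname{err}(R(a(\xi)))=0$ and $z(R(a(\xi)))=F(\xi)$ are identities between rational functions, so they hold at this $\xi$. Hence
$$\|\operatorname{err}(b)\|=\|\operatorname{err}(R(a))-\operatorname{err}(R(a(\xi)))\|\le O(1/\Lambda)\,\|\operatorname{err}(b)\|.$$
For large $\Lambda$, this forces $\operatorname{err}(b)=0$. Thus $a=a(\xi)$, $b=b(\xi)$, and $\xi=z(b)=F(\xi)$. □

*Proof of Theorem 1:* Apply Theorem 2 to the network of Theorem 3, and put
$$\tau_\xi=\tau[\,a(F(\xi)),\,b(\xi)\,].$$
Statement 1 follows from Statement 1 of Theorem 2 and Statements 1 and 2 of Theorem 3. Statement 2 follows from Statement 2 of Theorem 2 and Statements 1 and 4 of Theorem 3.

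For Statement 3, the laws in Statement 3 of Theorem 2 are $a_1=L(\bar b)$ and
$$b_{i+1}=b(F^i(\xi^0)),\qquad a_{i+2}=a(F^{i+1}(\xi^0)),\qquad i\ge0.$$
All of them are proper, and $\tau[a_{i+2},b_{i+1}]=\tau_{F^i(\xi^0)}$.

If $F$ and $\xi^0$ are rational, choose $\ell_j$, $e_j$, and $\delta$ rational. Every weight and mass is then rational. □

## 6. Consequences

We first describe which sets of solutions occur.

**Theorem 4.** *Suppose $\mathcal S$ is not decomposable, and $V$ is a compact real algebraic set. Then there exist state spaces and non-dogmatic targets whose set of solutions is homeomorphic to $V$.*

*Proof:* Introduce a new coordinate for each product needed to evaluate the polynomials that define $V$. This gives a homeomorphic set defined by equations $g_1=\dots=g_r=0$ of degree at most two. Add $r+1$ further coordinates, and the equation saying that the sum of their squares is zero. There are now at least as many coordinates as equations, and we add equations $0=0$ until the numbers agree.

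If $g$ is the resulting vector of polynomials, the fixed points of $F(\xi)=\xi+g(\xi)$ form a compact set homeomorphic to $V$. Apply Theorem 1 with a ball $\Xi$ that contains them. By its Statement 1, the map $\xi\mapsto\tau_\xi$ is a homeomorphism onto its image. □

The following examples apply to every non-decomposable structure and every schedule. In each, the targets are the marginals of a non-dogmatic factorizing BPA.

**Example 1.** Let $F(\xi)=\xi^2-1$, $\Xi=[-2,2]$, and $\xi^0=0$. The targets are rational. There are exactly two solutions, corresponding to $(1\pm\sqrt5)/2$. IPFP visits each of the distinct BPAs $\tau_0$ and $\tau_{-1}$ infinitely often.

**Example 2.** Let $F$ be the rotation of the plane with cosine $3/5$ and sine $4/5$, let $\Xi$ be the unit disc, and let $\xi^0=(1,0)$. The targets are rational and the solution is unique. The rotation has infinite order, so the iterates accumulate at every point of a closed curve of BPAs.

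**Example 3.** Let $F(\xi)=4\xi(1-\xi)$ and $\Xi=[0,1]$. Along a subsequence of the iterates, one commonality follows the chaotic logistic map exactly, up to an affine change of scale.

Proposition 3 and Example 1 together characterize decomposability.

**Theorem 5.** *For a structure $\mathcal S$, the following statements are equivalent.*

1. *$\mathcal S$ is decomposable.*
2. *For all finite state spaces, two non-dogmatic factorizing BPAs with the same marginals for all $s\in\mathcal S$ are equal.*
3. *There is a schedule for which, for all finite state spaces, IPFP converges whenever the targets are the marginals of a non-dogmatic factorizing BPA.*

*Proof:* Statement 1 implies the other two by Proposition 3. If Statement 1 fails, then Example 1 refutes Statement 2, and it refutes Statement 3 for each schedule. □

In probability theory, a positive factorizing distribution is the unique maximizer of Shannon entropy among the distributions with its marginals. Also, fitting a marginal of $\pi$ strictly decreases the Kullback-Leibler divergence of $\pi$ from the current distribution, unless the step changes nothing [4]. Neither fact has a general analogue in the D-S theory. The next theorem assumes no continuity, additivity, or particular form of the functions involved.

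**Theorem 6.** *Suppose $\mathcal S$ is not decomposable. Then there exist finite state spaces for which the following statements hold.*

1. *There is no real function on BPAs such that every non-dogmatic factorizing BPA is its unique maximizer among the BPAs with the same marginals for all $s\in\mathcal S$.*
2. *There is no real function $\operatorname{Div}$ on pairs of non-dogmatic BPAs such that*
$$\operatorname{Div}(\pi,\ \pi^{\downarrow s}\triangleright\tau)<\operatorname{Div}(\pi,\tau)$$
*whenever $s\in\mathcal S$ and $\pi^{\downarrow s}\triangleright\tau$ is a non-dogmatic BPA different from $\tau$.*

*Proof:* Use the state spaces of Example 1. Its two solutions have the same marginals, so they cannot both be the unique maximizer.

For the second statement, let $\pi$ be one of these solutions. The numbers $\operatorname{Div}(\pi,\tau^{(i)})$ would decrease strictly whenever the iterate changes. But the iterates pass from $\tau_0$ to $\tau_{-1}$ and back to $\tau_0$. □

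## 7. Summary and Conclusions

We have studied the repeated use of the composition operator that is derived from Dempster's rule. For decomposable structures, a non-dogmatic factorizing BPA is determined by its marginals and is recovered in one pass. For every other structure, with suitable state spaces and targets, the solutions can form any compact real algebraic set, and IPFP can follow any bounded orbit of a quadratic map. All of this takes place among non-dogmatic BPAs, so it is a separate phenomenon from the negative masses that composition can create.

In probability theory, decomposability makes fitting easy. In the D-S theory, it is also exactly the condition on the structure under which the marginals always identify a non-dogmatic factorizing model.

Several issues remain open. First, our state spaces are large, and we have not determined the smallest ones for which uniqueness or convergence fails. In particular, the case of three binary variables is not settled here. Second, our targets are specially constructed, and we make no claim about typical data. It would be useful to have conditions on the focal sets, or on the strength of the dependencies, that restore uniqueness and convergence. Third, our exact description of the solutions concerns factors that are BPAs. Allowing factors with negative masses can only enlarge the set of solutions, and we have not described the larger set.
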